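# In-context Learning Is Recurrent under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Chen, György and Schuurmans (2025) explain the disappearance of in-context learning (ICL) by a gate that comes to prefer whichever of an in-context and an in-weight predictor has the smaller test error. Their analysis trains the three components on separate losses. We ask whether the same model still forgets ICL when it is trained by stochastic gradient descent on its own cross-entropy, and how quickly it can do so.

With deterministic labels, ICL vanishes. With noisy labels it survives at every constant step size, even though the context carries no information beyond the query. For a fixed in-context predictor, its weight returns arbitrarily close to one infinitely often.

Decreasing the step size removes ICL only slowly. Under every bounded step-size rule, including adaptive ones, the in-context weight after $N$ samples is $\Omega(N^{-1/3})$. In identifiable models the excess test loss is then $\Omega(N^{-2/3})$, whereas separate training achieves $O(1/N)$. For a shared gate we determine the optimal constants and give schedules that attain them.

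## 1 Introduction

A transformer can answer a query from examples in its context or from what it has stored in its weights. The training distribution affects which it does (S. Chan et al., 2022), and ICL often gives way to in-weight learning (IWL) as training continues (Singh et al., 2023).

Chan et al. (2025) account for this with the model $f=\alpha g+(1-\alpha)h$. Here $g$ is a table indexed by the query, $h$ averages the labels in the context, and $\alpha$ is a gate. They analyze a bi-level update in which each predictor learns from its own loss and the gate compares the two losses. They also observe that independent label noise gives IWL a strict advantage. If binary labels flip with probability $p<1/2$, memorization errs with probability $p$, while copying a context label errs with probability $2p(1-p)$.

A network trained end to end sees only the loss of the combined prediction, so it never makes this comparison. **Does the gated model still abandon the worse predictor when it is trained in this way?**

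**Contributions.** We answer this question for stochastic gradient descent (SGD) on the logits of the model.

- At any constant step size, ICL is transient with deterministic labels and recurrent with noisy labels (Proposition 1 and Theorem 1). Label noise thus acts in the direction opposite to the one suggested by test errors.
- No step-size rule removes ICL faster than $N^{-1/3}$ (Theorem 2). This holds for every noisy instance and initialization, for shared and tabular gates, and with $h$ fixed or trained.
- The exponent is tight. For a shared gate we obtain the exact constant, the exact asymptotics of polynomial schedules, and the smallest test loss any schedule can reach (Theorem 3 and Corollary 1).

**Additional related work.** Transience has been attributed to learning speeds and regularization (Nguyen and Reddy, 2025), to competition between circuits (Singh et al., 2025), and to Bayesian trade-offs (Wurgaft et al., 2025). Cagnetta and Christensen (2026) derive a $1/N$ learning curve for the in-weight solution in a topic model. Musat et al. (2026) show how IWL suppresses the population gradient of ICL. Xu, Deng and Zeng (2026) study the collapse and recovery of softmax gates under gradient flow. Our effect comes from gradient noise and is absent from Bayesian and gradient-flow analyses. It agrees qualitatively with Wurgaft et al. (2025, Appendix K), who find that annealing the learning rate brings transformers closer to their Bayesian trajectories.

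The second-order drift caused by SGD noise is known near manifolds of minimizers (Blanc et al., 2020; Li, Wang and Arora, 2022) and for strongly convex losses (Dieuleveut, Durmus and Bach, 2020). The idea that fluctuations can sustain an inferior competitor comes from ecology (Levins, 1979; Armstrong and McGehee, 1980). Here the minimizer lies at infinity, and we control the drift globally without assuming small steps.

Lower bounds over step-size schedules for convex problems show logarithmic or condition-number losses when the horizon is unknown (Ge et al., 2019; Jain et al., 2019; Kornowski and Shamir, 2026). Our gap is polynomial, occurs on each fixed instance, and remains when the horizon is known. The proofs use perturbed Lyapunov functions (Kushner and Yin, 2003) and the ODE method (Benaïm, 1999).

## 2 Theoretical analysis

We describe the model, then treat constant step sizes, and then general step-size rules. Proofs are in Appendix A.

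### 2.1 Setting

**Data-generating process.** An example $\tilde x$ consists of a context and a query $x$. There are finitely many examples, each with positive probability. Given $\tilde x$, the label $y\in[C]$, with $C\ge2$, has a law $q_x=y^*(x)$ that depends only on the query. Training samples are i.i.d. We call the labels *noisy* if every $q_x$ has full support, and *deterministic* if every $q_x$ is one-hot.

**Predictors.** The in-weight predictor is $g_x=\operatorname{softmax}(w_x)$. The in-context predictor is any map $h(\tilde x)\in\Delta_C$ with all entries at least $\epsilon>0$. This includes the class used by Chan et al.

**Gated model.** The examples are partitioned into $J$ cells, and cell $j$ has in-context weight $\beta_j=1-\alpha_j=1/(1+e^{-b_j})$. For $\tilde x$ in cell $j$ the prediction is
$$f(\tilde x)=(1-\beta_j)g_x+\beta_jh(\tilde x).$$
Singleton cells give the tabular gate of Chan et al., and $J=1$ gives a *shared* gate. SGD on $-\log f_y$ takes the following form.

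> **Algorithm 1: End-to-end update**
>
> Start from any finite $w,b$. For $t=0,1,\dots$:
> 1. Choose $\eta_t\in[0,\bar\eta]$.
> 2. Draw $(\tilde x,y)$, with query $x$ and cell $j$, and set $\rho_t=\beta_jh_y(\tilde x)/f_y(\tilde x)$.
> 3. Update $w_x\leftarrow w_x+\eta_t(1-\rho_t)(e_y-g_x)$ and $b_j\leftarrow b_j+\eta_t(\rho_t-\beta_j)$.
> 4. Optionally update $h$, changing each $h(\tilde x')$ by at most $G\eta_t\rho_t$ in norm.

The bound $\bar\eta$ is any finite number. A *step-size rule* may choose $\eta_t$ using the past samples, the horizon, and the true distribution. Step 4 covers projected SGD on any parameter in which $h$ is Lipschitz, because the gradient of the loss is $-\rho_t\nabla h_y/h_y$. If this step is omitted, we call $h$ *fixed*.

After $N$ samples, we measure the ICL weight and the excess test loss by
$$B_N=\max_j\beta_{j,N},\qquad \mathcal E_N=\mathbb E_{\tilde x}\,\mathrm{KL}\big(q_x\,\|\,f_N(\tilde x)\big).$$
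The average of $1-\alpha(\tilde x)$ over examples is within a constant factor of $B_N$. Positive constants $c,m,M$ may depend on the instance, the initialization, $G$ and $\bar\eta$. In lower bounds they never depend on the step-size rule.

For fixed $h$, we call the model *identifiable* if every $\beta\in[0,1]^J$ and $(g_x)$ with $f(\tilde x)\equiv q_x$ has $\beta=0$. In words, pure IWL is the only optimal solution. For a shared gate it suffices that $h$ is not a function of the query. For any gate it suffices that, for each query, the vectors $h(\tilde x)-q_x$ are nonzero and do not all point in the same direction.

### 2.2 Transience and recurrence

We begin with two cases in which the better predictor is selected.

**Proposition 1.** *Let $h$ be fixed.*

*(a) Suppose the labels are noisy and the model is identifiable. Run the bi-level update of Chan et al. with the Krichevsky–Trofimov (add-$\frac12$) estimator for $g$ and constant-rate exponential weights for the gate. Then $B_N=e^{-\Theta(N)}$ almost surely, and $\mathcal E_N=O(1/N)$ in probability.*

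*(b) Suppose the labels are deterministic. Then Algorithm 1 with any constant step size $\eta>0$ has $B_N=\Theta(1/N)$ almost surely.*

Combining noisy labels with end-to-end training changes the outcome.

**Theorem 1.** *Suppose the labels are noisy. There is $c>0$ such that Algorithm 1 with any constant step size $\eta\in(0,\bar\eta]$ satisfies, almost surely,*
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}B_t\ge c\eta .$$
*If $h$ is fixed, then also $\limsup_{t\to\infty}B_t=1$ almost surely.*

No accuracy is required of $h$. Informally, when a shared weight $\beta$ is small, its logit moves on average by $\eta\beta(\mathbb E[h_y/g_y]-1)$. At $g=q$ this is zero for every $h$, so the gap in test error is invisible to first order. Under SGD, $g$ fluctuates around $q$, and the convexity of $1/g_y$ turns these fluctuations into a push toward ICL.

### 2.3 Forgetting with a step-size schedule

Smaller steps reduce the fluctuations, but they also slow the gate. For a shared gate and fixed $h$, the trade-off is governed by
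$$I=\mathbb E\sum_{i=1}^C\frac{\operatorname{Var}(h_i(\tilde x)\mid x)}{q_{x,i}},\qquad 
\kappa=\frac12\,\mathbb E\sum_{i=1}^C h_i(\tilde x)\,\|e_i-q_x\|^2 .$$
Roughly, $1/\beta$ grows by $\eta(I\beta-\kappa\eta)$ per step. Whatever $\eta$ is, this is at most $I^2\beta^2/(4\kappa)$. The next result makes this rigorous.

**Theorem 2.** *Suppose the labels are noisy. There are $D,M$ such that, for every step-size rule and every $N\ge2$, with probability at least $1-N^{-2}$,*
$$B_N\ge\frac1{(3DN)^{1/3}+M\log N}.$$
*If the gate is shared and $h$ is fixed, $D$ can be any number larger than $I^2/(4\kappa)$.*

Polynomial schedules attain this bound.

**Theorem 3.** *Suppose the labels are noisy, $h$ is fixed, and the model is identifiable. If $J>1$, suppose also that $\mathcal E_0$ is below a positive constant depending on the instance. Let $\eta_t=a(t+t_0)^{-\gamma}$ with $a>0$ and $0<\gamma<1$, and put $\nu=\min\{\gamma,(1-\gamma)/2\}$.*

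*With probability tending to one as $t_0\to\infty$, we have $\mathcal E_N\to0$ and $\limsup_N N^\nu B_N\le M(a,\gamma)$. For a shared gate, on the same event,*
$$\lim_{N\to\infty}N^\nu B_N=
\begin{cases}
\kappa a/I,&\gamma<1/3,\\[2pt]
\dfrac{\kappa a}{2I}+\sqrt{\Big(\dfrac{\kappa a}{2I}\Big)^2+\dfrac1{3aI}},&\gamma=1/3,\\[8pt]
\sqrt{(1-\gamma)/(2aI)},&\gamma>1/3 .
\end{cases}$$

Taking $\gamma=1/3$ and $a=a_*:=(I/(6\kappa^2))^{1/3}$ gives
$$B_N\sim\Big(\frac{4\kappa}{3I^2N}\Big)^{1/3},$$
which matches Theorem 2, including the constant. Adapting the step size to the data therefore gains nothing at leading order.

The remaining in-context weight also determines the best achievable test loss.

**Corollary 1.** *Suppose the labels are noisy, $h$ is fixed, and the model is identifiable.*

*(a) For all large $N$, every step-size rule has $\mathcal E_N\ge cN^{-2/3}$ with probability at least $1-N^{-2}$.*

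*(b) In the setting of Theorem 3, take $\gamma=1/3$ and replace the last $\lceil N^{4/5}\rceil$ step sizes by $N^{-3/4}$. For every $\pi>0$ there is $t_0$ such that, for all large $N$, $\mathcal E_N\le MN^{-2/3}$ with probability at least $1-\pi$.*

*For a shared gate, with $a=a_*$ in (b), both statements hold for any*
$$c<\Big(\frac{2\kappa^2}{9I}\Big)^{1/3}<M .$$

## 3 Binary labels with independent noise

Consider the label-flipping example of Chan et al., with one query, $q=(1-p,p)$, and a shared gate. Let the context contain $L$ copies of the query with independently drawn labels. Their induction head outputs $h=\epsilon\mathbf 1+(1-2\epsilon)\hat q$, where $\hat q$ is the empirical label distribution of the context. Then
$$I=\frac{(1-2\epsilon)^2}{L},\qquad \kappa=p(1-p)+O(\epsilon).$$
Letting $\epsilon\to0$ in the constants, the best schedules give
$$B_N\sim\Big(\frac{4p(1-p)L^2}{3N}\Big)^{1/3},\qquad 
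\mathcal E_N\sim\Big(\frac{2p^2(1-p)^2L}{9}\Big)^{1/3}N^{-2/3}.$$
These are limits in $N$ for each fixed $L$. A longer context improves the in-context predictor, yet it *worsens* the best asymptotic test loss of the trained model. The more accurate predictor is harder for the gate to remove, and this outweighs its accuracy.

## 4 Conclusion

In the gated model, selection by test error depends on how the model is trained. End-to-end SGD with noisy labels retains the worse predictor at every constant step size. No schedule removes it faster than $N^{-1/3}$.

The results have several limits. They concern single-sample SGD with a common step size, and we have not tested them on transformers. For small steps, the returns to nearly pure ICL may be very rare. For $J>1$ our upper bounds require a good initialization. Adaptive optimizers, and label laws that are neither deterministic nor of full support, remain open.

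## Appendix A: Proofs

We write $\Delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past, including $\eta_t$. Let $p_x$ be the probability of query $x$, and let $\mathbb 1_j$ indicate that the sample lies in cell $j$.

Put $V_j=e^{-b_j}=1/\beta_j-1$. On a visit to cell $j$, the mean value theorem gives, for some $\sigma\in[0,1]$,
$$\Delta V_j=-\eta\zeta\,e^{-\sigma\eta(\rho-\beta_j)},\qquad 
\zeta=V_j(\rho-\beta_j)=(1-\beta_j)^2\,\frac{h_y-g_y}{f_y}\ge-1. \tag{1}$$
Hence $\Delta e^{-b_j}\le e^{\bar\eta}\eta$. Likewise, $\rho\le1$ gives $\Delta e^{b_j}\le e^{\bar\eta}\eta$. Therefore
$$e^{|b_{j,t}|}\le M(1+t). \tag{2}$$

### A.1 Proof of Proposition 1

(a) Almost surely $g_x\to q_x$. Exponential weights adds a fixed positive multiple of $\log(h_y/g_y)$ to $b_j$ on each visit. By the strong law, $b_{j,N}/N$ converges to a negative multiple of $\mathbb E[\mathbb 1_j\mathrm{KL}(q_x\|h)]$. This expectation is positive by identifiability. The bound on $\mathcal E_N$ follows because $g_x-q_x=O(N^{-1/2})$ in probability.

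(b) Each visit to $x$ raises the correct logit by at least $\eta(1-\beta_j)g_y(1-g_y)$ and lowers the others. By (2), $1-\beta_j\ge c/(1+t)$. Visits have positive density, so $g_y$ increases to $1$.

Since $h_y\le1-\epsilon$, equation (1) shows that $V_j$ is eventually nondecreasing and tends to infinity. Each visit then adds $\eta(1-h_y)+o(1)$ to it. Thus $V_{j,N}/N\to\eta\,\mathbb E[\mathbb 1_j(1-h_y)]>0$. ∎

### A.2 The drift of the gate

From now on the labels are noisy, so $p_0=\min\Pr(\tilde x,y)>0$. Let $\delta_x$ be the projection of $w_x-\log q_x$ onto the zero-sum vectors. Then $g_x=\operatorname{softmax}(\log q_x+\delta_x)$ and $\|\Delta\delta\|\le\sqrt2\,\eta$. Define
$$z_j=\mathbb 1_j\Big(\frac{h_y}{q_{x,y}}-1\Big),\qquad \bar z_j=\mathbb E[z_j\mid x,y],\qquad I_{jk}=\mathbb E[(z_j-\bar z_j)(z_k-\bar z_k)].$$
For $J=1$ this is the number $I$ of Section 2.3. Full support gives $\mathbb E[z_j\mid\tilde x]=\mathbb E[\bar z_j\mid\tilde x]=0$.

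In Lemmas 1 and 2 we fix a cell $j$, and $\delta$ contains only the blocks of queries that occur in that cell. Increments are computed with $h$ held at its current value, and error terms are uniform in $h$. For these queries let
$$\omega_{x,i}=\mathbb E[\mathbb 1_j\mathbb 1\{\text{query }x\}h_i]\ge\epsilon p_0,$$
and set
$$\Lambda_j(\delta)=\sum_{x,i}\frac{\omega_{x,i}}{p_xq_{x,i}}\,\delta_{x,i},\qquad 
Q_j(\delta)=\sum_{x,i}\omega_{x,i}\frac{(q_{x,i}-g_{x,i})^2}{q_{x,i}\,g_{x,i}} .$$

**Lemma 1.** *For $\delta$ in any bounded set, $|\Delta(V_j+\Lambda_j)|=O(\eta)$ and*
$$\mathbb E_t\Delta(V_j+\Lambda_j)=\eta\Big[(I\beta)_j-Q_j(\delta)+O\big(B(B+\|\delta\|+\eta)\big)\Big].$$

*Proof.* On such a set $f_y$ is bounded below, so (1) gives $\Delta V_j=-\eta\mathbb 1_j\zeta+O(\eta^2B)$. The drift is therefore $\eta F(\beta,\delta)+O(\eta^2B)$ for a smooth function $F$. At $\beta=0$,
$$F(0,\delta)=\sum_{x,i}\omega_{x,i}\Big(-\frac{q_{x,i}-g_{x,i}}{g_{x,i}}+\frac{q_{x,i}-g_{x,i}}{q_{x,i}}\Big)=-Q_j(\delta).$$
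At $\delta=0$ we have $\Delta\Lambda_j=\eta(1-\rho)\bar z_j$, so
$$F(\beta,0)=-\mathbb E\frac{(1-\beta_j)^2z_j}{1+\beta_jz_j}+\sum_k\mathbb E\frac{\mathbb 1_k(1-\beta_k)\bar z_j}{1+\beta_kz_k}.$$
Using the two zero conditional means,
$$\partial_{\beta_k}F(0,0)=\mathbb E[z_jz_k]-\mathbb E[\bar z_jz_k]=I_{jk}.$$
Taylor's theorem completes the proof. ∎

The term $Q_j$ favors ICL whenever $g\ne q$. We next convert it into a cost that is paid at every step.

Let $\mu=(p_x(g_x-q_x))_x$, and let $H$ and $K$ be block diagonal with blocks
$$H_x=p_x(\operatorname{diag}q_x-q_xq_x^\top),\qquad K_x=\sum_i\omega_{x,i}(e_i-q_x)(e_i-q_x)^\top .$$
Both are positive definite on the zero-sum space, uniformly in $h$. We have
$$\mu=H\delta+O(\|\delta\|^2),\qquad Q_j=\delta^\top K\delta+O(\|\delta\|^3).$$
On that space put $P=\int_0^\infty e^{-sH}Ke^{-sH}ds$. Then $P\succ0$, $PH+HP=K$, and $\operatorname{tr}(PH)=\frac12\operatorname{tr}K$. This trace equals $\kappa$ when $J=1$.

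On bounded sets,
$$\mathbb E_t\Delta\delta=-\eta\mu+O(\eta B),\qquad \mathbb E_t[\Delta\delta\,\Delta\delta^\top]=\eta^2\big(H+O(B+\|\delta\|)\big).$$
So for $J=1$, any smooth $\Psi$ with $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=2P$ satisfies
$$\mathbb E_t\Delta\Psi=-\eta\,\nabla\Psi\cdot\mu+\kappa\eta^2+O\big(\eta B\|\delta\|+\eta^2(B+\|\delta\|+\eta)\big). \tag{3}$$

**Lemma 2.** *There are a bounded function $\Phi_j(\delta,h)$, Lipschitz in $h$, and variables $X_{j,t}$ known after step $t$, such that in every state*
$$\Delta(V_j+\Phi_j)\le X_{j,t},\qquad |X_{j,t}|\le M\eta_t,\qquad \mathbb E_tX_{j,t}\le\eta_t(MB_t-m\eta_t). \tag{4}$$
*If $J=1$, $h$ is fixed, and $D>I^2/(4\kappa)$, they can be chosen so that, for some $\bar\beta,m'>0$,*
$$\mathbb E_tX_{j,t}\le DB_t^2-m'\eta_t^2\quad\text{whenever }B_t\le\bar\beta. \tag{5}$$

*Proof.* Fix $\theta\in(0,1/3)$ and let
$$\Psi(\delta)=2r\Big(\sqrt{r^2+\delta^\top P\delta}-r\Big).$$
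Its Hessian is positive definite everywhere and equals $2P$ at zero. Its gradient is $2P\delta$ times a factor in $(0,1]$, and has norm $O(r)$. For small enough $r$,
$$(1-2\theta)\,\nabla\Psi\cdot\mu\le(1-\theta)\,Q_j\qquad\text{for all }\delta. \tag{6}$$
Indeed, $2P\delta\cdot\mu=(1+O(\|\delta\|))Q_j$, which proves (6) on a ball that does not depend on $r$. Outside that ball, $Q_j$ is bounded below and the left side is $O(r)$.

The function $\Phi^0=\Lambda_j-(1-2\theta)\Psi$ vanishes at zero and is $\ell$-Lipschitz in $\delta$ for some $\ell$. For $R\ge\sqrt2\,\bar\eta$ put
$$\Phi_j=\min\{1,(3-\|\delta\|/R)_+\}\,\Phi^0 .$$
This function is bounded and Lipschitz in $h$. It is $4\ell$-Lipschitz in $\delta$ for every $R$. Hence, in every state,
$$\Delta(V_j+\Phi_j)\le M_1\eta,\qquad M_1=e^{\bar\eta}+4\sqrt2\,\ell .$$
We distinguish three cases, choosing $R$ and $\bar\beta\le1/2$ in the first.

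*Case 1: $B\le\bar\beta$ and $\|\delta\|>R$.* Some $g_{x,i}$ is at most $\varepsilon_R$, where $\varepsilon_R\to0$ as $R\to\infty$. Let $\mathcal A$ be the event that the sample has cell $j$, query $x$ and label $i$. It has probability at least $p_0$, and on it
$$\zeta\ge\frac{\epsilon-\varepsilon_R}{4(\varepsilon_R+\bar\beta)}.$$
Choose $R$ large and $\bar\beta$ small so that this is at least $e^{\bar\eta}(M_1+1)/p_0$. By (1), we may take $X=\eta\big(M_1-\mathbb 1_{\mathcal A}(M_1+1)/p_0\big)$. Then $\mathbb E_tX\le-\eta\le-\eta^2/\bar\eta$.

*Case 2: $B\le\bar\beta$ and $\|\delta\|\le R$.* The step stays in the ball of radius $2R$, where $\Phi_j=\Phi^0$. Take $X=\Delta(V_j+\Phi^0)$. On this ball $\Psi$ is strongly convex. Also $\mathbb E_t\|\Delta\delta\|^2\ge c\eta^2$, since $1-\rho$ and $1-g_y$ are bounded below. Thus
$$\mathbb E_t\Delta\Psi\ge-\eta\nabla\Psi\cdot\mu-O(\eta B)+c'\eta^2 .$$
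Lemma 1 and (6) now give
$$\mathbb E_tX\le\eta\,(M_2B-\theta Q_j-m_2\eta). \tag{7}$$

*Case 3: $B>\bar\beta$.* Take $X=M_1\eta$. It satisfies (4) once $M\ge(M_1+m\bar\eta)/\bar\beta$.

This proves (4). For (5), only Case 2 needs attention. If $M_2B\le\theta Q_j+m_2\eta/2$, then (7) gives $\mathbb E_tX\le-m_2\eta^2/2$. Otherwise $\eta=O(B)$ and $\|\delta\|^2=O(B)$. Lemma 1, (3) and (6) then give
$$\mathbb E_tX\le\eta\big(IB+O(B^{3/2})-(1-2\theta)\kappa\eta\big).$$
Decrease $\bar\beta$ so that the error term is at most $\theta B$. Completing the square in $\eta$ yields
$$\mathbb E_tX\le\frac{(I+\theta)^2}{4(1-3\theta)\kappa}B^2-\theta\kappa\eta^2 .$$
Taking $\theta$ small proves (5). ∎

**Lemma 3.** *Let $Y_t$ be known after step $t$, with $|Y_t|\le M\eta_t$, and let $\theta>0$. For $N\ge2$, with probability at least $1-N^{-2}/J$, all $s\le N$ satisfy*
$$\Big|\sum_{t=s}^{N-1}(Y_t-\mathbb E_tY_t)\Big|\le\theta\sum_{t=s}^{N-1}\eta_t^2+O(\log N).$$

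*Proof.* Let $\lambda=2\theta/M^2$. By Hoeffding's lemma, $\exp\big(\pm\lambda\sum(Y_t-\mathbb E_tY_t)-\lambda\theta\sum\eta_t^2\big)$ is a supermartingale. Apply Markov's inequality and a union bound over $s$ and the sign. ∎

### A.3 Proofs of Theorems 1 and 2

We first account for the training of $h$, which changes $\Phi_j$ by $O(G\eta_t\rho_t)$ at step $t$. Summing the gate updates and using (2),
$$\sum_{t=s}^{N-1}\eta_t\rho_t\le\sum_{t=s}^{N-1}\eta_tB_t+\sum_k(b_{k,N}-b_{k,s})\le\sum_{t=s}^{N-1}\eta_tB_t+O(\log N).$$
Put $Y_{j,t}=X_{j,t}+M_3\eta_tB_t$, with $M_3$ large enough, or $M_3=0$ if $h$ is fixed. Since $\Phi_j$ is bounded,
$$V_{j,N}\le V_{j,s}+\sum_{t=s}^{N-1}Y_{j,t}+O(\log N)\qquad\text{for all }s\le N. \tag{8}$$
The variables $Y_{j,t}$ satisfy the last two bounds of (4) with a larger $M$. They therefore satisfy (5) with $D=M^2/(2m)$ and $m'=m/2$. For a shared gate and fixed $h$, they satisfy (5) with any $D>I^2/(4\kappa)$.

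**Proof of Theorem 1.** The martingale $\sum_{t<N}(Y_{j,t}-\mathbb E_tY_{j,t})$ has bounded increments, so it is $o(N)$ almost surely. By (8),
$$0\le V_{j,N}\le\eta\sum_{t<N}(MB_t-m\eta)+o(N).$$
This proves the first claim with $c=m/M$.

Now let $h$ be fixed and let $0<\theta<\min\{c\eta,1/2\}$. Then $B_t\ge\theta$ infinitely often. We show that from any such state, a sample sequence of bounded length leads to $B>1-\theta$.

Suppose $\beta_j\in[\theta,1-\theta]$. Present one example from cell $j$ repeatedly, each time with the label $y$ that maximizes $\lambda=h_y/g_y$. Since $\lambda\ge1$,
$$\Delta b_j=\frac{\eta\beta_j(1-\beta_j)(\lambda-1)}{1-\beta_j+\beta_j\lambda}\ge\eta\theta^2(1-1/\lambda)\ge0 .$$
If $\lambda$ is close to $1$, then $g_x$ is close to $h(\tilde x)$. A step from $g_x=h(\tilde x)$ changes $g_x$, because there $1-\rho\ge\theta$ and $e_y\ne g_x$. By compactness, there is $c'>0$ such that $\lambda\le1+c'$ cannot hold on two consecutive steps.

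Thus $\beta_j$ exceeds $1-\theta$ within some $n$ steps, where $n$ does not depend on the state. The required samples occur with conditional probability at least $p_0^n$. The conditional Borel–Cantelli lemma gives $B_t>1-\theta$ infinitely often. Let $\theta\to0$. ∎

**Proof of Theorem 2.** Apply Lemma 3 to each sequence $Y_{j,t}$ with $\theta=m'$. Define
$$v_t=\min_jV_{j,t}=1/B_t-1,\qquad \phi_t=(\phi_0^3+3Dt)^{1/3},\qquad \phi_0=\max\{v_0,1/\bar\beta\}.$$
Let $s\le N$ be the last time with $v_s\le\phi_s$, and let $j$ attain the minimum at that time. For $s<t\le N$ we have $B_t\le1/\phi_t\le\bar\beta$. The step $t=s$ contributes $O(1)$ to (8), so (5) and Lemma 3 give
$$v_N\le V_{j,N}\le\phi_s+\sum_{s<t<N}\frac D{\phi_t^2}+O(\log N)\le\phi_N+O(\log N).$$
The last inequality holds because $\phi$ is concave and $\phi'=D/\phi^2$. ∎

### A.4 Proof of Theorem 3

Now $h$ is fixed, $\delta$ contains all blocks, and $\xi=(\beta,\delta)$.

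**Step 1: the loss near its minimum.** Since $\mathbb E[f_y/q_{x,y}]=1$, expanding the logarithm gives
$$\mathcal E(\xi)=\tfrac12\beta^\top I\beta+\tfrac12\,\mathbb E\Big((e_y-q_x)\cdot\delta_x+\sum_j\beta_j\bar z_j\Big)^2+O(\|\xi\|^3). \tag{9}$$

We claim that $\beta^\top I\beta\ge cB^2$ for $\beta\ge0$. Otherwise some nonzero $o\ge0$ has $o^\top Io=0$. Then $d_x=o_{j(\tilde x)}(h(\tilde x)-q_x)$ depends only on the query. After scaling $o$ down, the choice $g_x=q_x-d_x$ and $\beta_j=o_j/(1+o_j)$ gives $f\equiv q$, contradicting identifiability.

It follows that $\mathcal E\asymp\|\xi\|^2$ near zero. By identifiability and compactness in $(\beta,g)$, $\mathcal E\to0$ forces $\xi\to0$. In particular, $\mathcal E\ge cB^2$ everywhere.

**Step 2: gradient flow converges.** Gradient flow in the logits is
$$\dot\delta=-\nabla_\delta\mathcal E,\qquad \dot\beta_j=-\beta_j^2(1-\beta_j)^2\partial_{\beta_j}\mathcal E .$$
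By (9), $\xi\cdot\nabla\mathcal E>0$ for small $\xi\ne0$, so $\dot{\mathcal E}<0$ there. The flow therefore converges to zero uniformly on a small compact sublevel set $\mathcal K=\{\mathcal E\le\mathcal E_*\}$. For $J>1$, the hypothesis of the theorem is $\xi_0\in\mathcal K$.

For $J=1$ we prove convergence from any finite logits. Put $\alpha=1-\beta$, $A_{x,i}=q_{x,i}\mathbb E[1/f_i\mid x]$ and $S_x=\sum_ig_{x,i}A_{x,i}$. The flow is
$$\dot w_{x,i}=p_x\alpha\,g_{x,i}(A_{x,i}-S_x),\qquad \dot b=\alpha\Big(1-\sum_xp_xS_x\Big). \tag{10}$$
The loss decreases, so $f$ stays bounded below. By LaSalle's principle in the compact variables $(\beta,g)$, both right-hand sides of (10) vanish at every limit point.

We use a face argument, as Xu, Deng and Zeng (2026) do for fixed experts. The variables $(\beta,(\alpha g_x)_x)$ range over a polytope, $f$ is linear in them, and the loss is strictly convex in $f$. Each limit point is stationary on the smallest face containing it, so it minimizes the loss on that face. Only finitely many limiting values of $f$ are therefore possible. The limit set is connected, so $f\to f^\infty$ and $A\to A^\infty$.

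Next, $\int\alpha\,dt=\infty$, since otherwise $b$ would be bounded and $\alpha$ bounded below. Fix $x$ and normalize the conserved sum $\sum_iw_{x,i}$ to zero. Let $Z=\sum_ie^{w_{x,i}}\ge1$ and $d\tau=p_x\alpha\,dt/Z$. Then
$$\frac{d}{d\tau}e^{-w_{x,i}}=S_x-A_{x,i}.$$
If $\tau$ stayed bounded, then so would $w_x$ and $Z$, contradicting $\int\alpha\,dt=\infty$. So $\tau\to\infty$.

If $A^\infty_{x,i}<A^\infty_{x,k}$, subtracting the equations for $i$ and $k$ gives $e^{-w_{x,i}}\to\infty$, and hence $g_{x,i}\to0$. Consequently
$$S_x\to\max_iA^\infty_{x,i}\ \ge\ \sum_iq_{x,i}\,\mathbb E[f_i^\infty\mid x]\;\mathbb E[1/f_i^\infty\mid x]\ \ge\ 1 .$$
If the last inequality is strict for some $x$, then (10) gives $\beta\to0$. Otherwise, by the equality case of Jensen's inequality, $f^\infty$ depends only on the query. Since $I>0$, this again forces $\beta\to0$.

Thus $g_x\to f^\infty$, whose entries are positive. It follows that $A^\infty_{x,i}=q_{x,i}/g^\infty_{x,i}$ is constant in $i$, so $g_x^\infty=q_x$.

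**Step 3: SGD converges.** In the coordinates $\xi$, a step equals $\eta_t$ times the flow field, plus a martingale difference of size $O(\eta_t)$, plus $O(\eta_t^2)$. The field is bounded and locally Lipschitz.

Fix $T,\theta>0$ and suppose $\xi_s\in\mathcal K\cup\{\xi_0\}$. By Azuma's maximal inequality and Grönwall's lemma, the iterates stay within $\theta$ of the flow from $\xi_s$ while $\sum_{k=s}^{t-1}\eta_k\le T$, except with probability $O(e^{-c/\eta_s})$. The sum of these probabilities over $s$ is finite and tends to zero as $t_0\to\infty$.

Choose $T$ so that the flow from $\mathcal K\cup\{\xi_0\}$ has loss at most $\mathcal E_*/2$ by time $T-1$, and choose $\theta$ small. With probability tending to one, the iterates then visit $\mathcal K$ at least once in every $T$ units of flow time. Now apply Borel–Cantelli to the same estimate with arbitrarily long windows and arbitrarily small $\theta$. Since the flow converges uniformly on $\mathcal K$, we get $\xi_t\to0$ almost surely on this event.

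**Step 4: drift near the limit.** We construct $U\asymp1/B$ with $|\Delta U|=O(\eta)$ such that, for small $\xi$ and $\eta$,
$$\mathbb E_t\Delta U\ge\eta\,(k_1/U-k_2\eta),\qquad k_1,k_2>0. \tag{11}$$

For $J=1$, let $U^\pm=V+\Lambda-(1\pm\theta)\delta^\top P\delta=1/\beta+O(1)$. By Lemma 1 and (3),
$$\mathbb E_t\Delta U^\pm=\eta\big[I\beta-(1\pm\theta)\kappa\eta\pm\theta\,\delta^\top K\delta+o(\beta+\eta+\|\delta\|^2)\big].$$
So $U^+$ satisfies (11), and $U^-$ satisfies the reverse inequality. In each case $(k_1,k_2)$ can be taken arbitrarily close to $(I,\kappa)$.

For general $J$, put $\tilde V_j=V_j+\Lambda_j$ and $\tilde\beta_j=1/\tilde V_j=\beta_j+O(\beta_j^2)$. Let $\Gamma=(\tilde\beta^\top I\tilde\beta)^{-1/2}$, so that $\Gamma\asymp1/B$ by Step 1. As a function of $\tilde V$, it has first derivatives $\partial_j\Gamma=\Gamma^3\tilde\beta_j^2(I\tilde\beta)_j=O(1)$ and second derivatives $O(B)$. By Cauchy–Schwarz,
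$$\sum_j(\partial_j\Gamma)(I\tilde\beta)_j=\Gamma^3\sum_j\big(\tilde\beta_j(I\tilde\beta)_j\big)^2\ge\frac1{J\Gamma}.$$
Lemma 1 therefore gives $\mathbb E_t\Delta\Gamma\ge\eta(cB-M\|\delta\|^2)$. We also have
$$\mathbb E_t\Delta\|\delta\|^2\le\eta(-c\|\delta\|^2+MB^2+2\eta).$$
Hence $U=\Gamma-\lambda\|\delta\|^2$ satisfies (11) for a large enough constant $\lambda$.

**Step 5: comparison.** Apply Lemma 3 to $\Delta U$ times the indicator of the region where (11) holds. By Borel–Cantelli, almost surely on $\{\xi_t\to0\}$ there is $s_0$ such that, for all large $N$ and all $s\in[s_0,N]$,
$$U_N\ge U_s+\sum_{t=s}^{N-1}\eta_t\big(k_1/U_t-k_2'\eta_t\big)-O(\log N),\qquad k_2'=k_2+\theta .$$
Let $\phi_t=vt^\nu$. Comparing powers of $t$ shows that $\phi_{t+1}-\phi_t\le\eta_t(k_1/\phi_t-k_2'\eta_t)$ for all large $t$ whenever $0<v<v_*$, where:

- $v_*=k_1/(ak_2')$ if $\gamma<1/3$;
- $v_*$ is the positive root of $v/3=ak_1/v-a^2k_2'$ if $\gamma=1/3$;
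- $v_*=\sqrt{2ak_1/(1-\gamma)}$ if $\gamma>1/3$.

Take $s$ to be the last time in $[s_0,N]$ with $U_s\ge\phi_s$, or $s=s_0$ if there is none. Then $U_N\ge\phi_N-O(\log N)$, which bounds $\limsup N^\nu B_N$.

For $J=1$, the same argument with the inequalities reversed and $k_2'=k_2-\theta$ gives $U_N^-\le\phi_N+O(\log N)$ for $v>v_*$. Letting $(k_1,k_2')\to(I,\kappa)$ yields $N^\nu B_N\to1/v_*$, which is the stated limit. ∎

### A.5 Proof of Corollary 1

(a) Combine Theorem 2 with $\mathcal E\ge cB^2$. For $J=1$, Step 1 gives $\mathcal E\ge(1-o(1))IB^2/2$ as $\mathcal E\to0$. The resulting constant is
$$\frac I2\Big(\frac{4\kappa}{3I^2}\Big)^{2/3}=\Big(\frac{2\kappa^2}{9I}\Big)^{1/3}.$$

(b) Let $n=N-\lceil N^{4/5}\rceil$ and $\eta=N^{-3/4}$. Choose $t_0$ large. By Theorem 3, with probability at least $1-\pi/2$ we have $\xi_n=o(1)$ and $B_n=O(N^{-1/3})$, with the optimal leading constant when $J=1$ and $a=a_*$. Condition on such a state.

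For small $\beta$, the function $\mathcal E(\beta,\cdot)$ is uniformly strongly convex on a fixed ball around zero. Let $\delta^\circ=O(B_n)$ be its minimizer on that ball for $\beta=\beta_n$.

Until $\delta_t$ leaves the ball, $|\Delta V_j|=O(\eta)$. Each $V_j$ thus moves by $O(N^{1/20})$ in total, so $\|\beta_t-\beta_n\|=O(N^{1/20-2/3})$. In particular, $\|\beta_t-\beta_n\|^2=O(\eta)$. Strong convexity and Young's inequality give, until that exit,
$$\mathbb E_t\|\delta_{t+1}-\delta^\circ\|^2\le(1-c\eta)\|\delta_t-\delta^\circ\|^2+O(\eta^2).$$
By optional stopping, the probability of an exit by time $N$ is $O(\|\delta_n-\delta^\circ\|^2+N^{4/5}\eta^2)=o(1)$. Iterating the inequality gives
$$\mathbb E\big[\|\delta_N-\delta^\circ\|^2;\ \text{no exit}\big]=O\big(e^{-cN^{1/20}}+N^{-3/4}\big).$$
Hence $\xi_N=(\beta_n,\delta^\circ)+o(N^{-1/3})$ with probability $1-o(1)$.

Each $\bar z_j$ has mean zero given $x$, so some $\delta=O(B_n)$ makes the second term of (9) vanish. Since $\delta^\circ$ is the minimizer,
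$$\mathcal E_N\le\tfrac12\beta_n^\top I\beta_n+o(N^{-2/3}).$$
Substituting the bound on $B_n$ proves the claim, including the constant for a shared gate. ∎
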